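# Random block coordinate pricing for non-convex and inconsistent problems: Shapley–Folkman accuracy without rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a random block coordinate primal-dual method for problems with $d$ non-convex blocks and $q$ linear coupling constraints, which may be inconsistent. An active block only best-responds to a randomly perturbed price. The coordinator sees only the aggregate, prices do not depend on a block's identity, and decisions are never averaged or rounded. With $\tau$ blocks active per round, the iterates have mean duality gap $O(q+\sqrt{q\tau})$, whatever the number of blocks. For $\tau\le q$ this is the order of the Shapley–Folkman bound. For blocks of bounded dimension, we prove that no anonymous price scheme does better. A variant with a precomputed base price keeps every constraint within a logarithmic distance of its target. We apply the method to power systems whose feeders are described by exact AC equations and discrete devices.

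## 1 Introduction

This paper concerns problems of the form

$$
\min_{x\in X_1\times\dots\times X_d}\{P(x):=\Psi(x)+g(Ax)\},\tag{P}
$$

where $\Psi(x)=\sum_{i=1}^d\psi_i(x_i)$ and $Ax=\sum_{i=1}^dA_ix_i\in\mathbb R^q$. Each $X_i\subset\mathbb R^{m_i}$ is nonempty and compact, and $\psi_i:X_i\to\mathbb R$ is bounded and lower semi-continuous. Neither is assumed convex. The function $g$ is convex and Lipschitz. The choice $g=R\|\cdot-b\|$ penalises the constraint $Ax=b$, which often has no solution when the blocks are discrete.

We want to solve (P) by prices alone. In each round, a few blocks drawn at random receive a price vector and move to a best response. They keep that decision until they are drawn again. The coordinator observes $Ax$. The price offered to a block may depend on $A_i$, which in a network is its location, but not on its identity or history. We call such a scheme *anonymous*.

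**Example 1 (A market for $q$ goods).** Take $A_i=I$. Then $x_i$ is the net demand of agent $i$, and $Ax-b$ is excess demand. With indivisible goods or start-up costs, a clearing price need not exist.

**Example 2 (Zero-one programs).** Take $X_i=\{0,1\}$ and linear costs. Then (P) is a penalised integer program with $q$ rows and columns $A_i$.

The Shapley–Folkman lemma says that the convex relaxation of (P) can be rounded by altering $O(q)$ blocks, however large $d$ is. Prices do not reach this accuracy by themselves. Suppose half of $d$ identical on/off devices should be on. A common price switches on all or none, and independent random prices leave an imbalance of order $\sqrt d$. With one constraint, feedback easily repairs this. With several, the price moves that control one direction also create noise in directions where demand hardly reacts, and the coordinator does not know which directions these are.

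### 1.1 Related Methods

**Randomised primal-dual methods.** Block coordinate versions of the Chambolle–Pock method [2] were developed in [3, 4]. Staudigl and Jacquot [1] treated general samplings for inconsistent convex problems and used the dual variables as prices in a power grid. They proposed the non-convex case as future work, with a view to exact power flow models. We take their price extrapolation as our starting point.

**Relaxation and rounding.** Bounds of Shapley–Folkman type go back to Starr [5] and Aubin and Ekeland [6]. The algorithms in [7, 8, 9, 10, 11] attain them by solving the relaxation and extracting a solution with few fractional blocks. This last step works with the individual blocks and assigns a decision to each.

**Fixed tie-breaking.** For mixed-integer linear blocks, best responses to an optimal multiplier have Shapley–Folkman accuracy when the relaxation has unique primal and dual solutions [12]. See [13] for an iterative scheme. Identical blocks can violate uniqueness. Restoring it requires a lasting, individual perturbation of each block's cost or price.

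**Independent randomisation.** The stochastic Frank–Wolfe method of Bonnans et al. [14] stores one decision per block and needs no rounding. Applied to the squared residual, it guarantees a residual of order $\sqrt d$ in our scaling.

**Vector balancing.** The self-balancing walk of Alweiss, Liu and Sawhney [15] signs known vectors so that the restoring drift is proportional to the noise covariance. We borrow this principle, and Section 4.4 is modelled on their walk. Here the coordinator knows neither the options of a block nor its costs, so the proportionality has to come from the prices. We also use randomised smoothing [16], the boxstep update [17], and Hessian stability in the spirit of [18].

### 1.2 Contribution

Our main results are the following.

- **(i)** With $\tau$ blocks active per round, the iterates of Algorithm 1 have mean duality gap $O(q+\sqrt{q\tau})$ (Theorem 6). This is a global guarantee, and it needs no feasibility, multiplier or uniqueness assumption. It holds over every sufficiently long late window and along almost every run. When blocks act on Poisson clocks, it holds for the last iterate at every late time.
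- **(ii)** For blocks of bounded dimension, this order is optimal among anonymous schemes (Theorem 8). Activating few blocks at a time is therefore necessary for Shapley–Folkman accuracy.
- **(iii)** After a preliminary computation of a base price, the same quoting rule keeps all constraints within a logarithmic distance of their targets, with high probability and at all late iterations up to a chosen horizon (Theorem 9). For blocks of bounded dimension, this replaces the polynomial dependence on $q$ in Shapley–Folkman bounds by a logarithm.

We know of no earlier anonymous scheme with imbalance $o(\sqrt d)$ for general blocks and several constraints.

The proofs rest on two facts. First, the covariance of a perturbed best response is bounded, as a matrix, by its sensitivity to the price. Directions that are hard to control therefore carry little noise. Second, when the extrapolation of [1] is applied to the *law* of the price, it cancels the lag caused by inactive blocks.

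### 1.3 Organisation of this paper

Section 2 fixes the setting and Section 3 presents the algorithm. Section 4 proves the upper and lower bounds. Section 5 treats power systems. The appendices collect standard facts and the computation of a base price.

## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the Euclidean, $\ell_1$ and maximum norms, and $|z|_M^2=z^\top Mz$. The symbol $\|\cdot\|$ denotes a fixed norm on $\mathbb R^q$, with dual norm $\|\cdot\|_*$. The letter $C$ denotes absolute constants, which we do not optimise.

### 2.2 Block structure

**Assumption 1.** We have $q\le d$ and $m_i\le m$. Each $X_i$ has Euclidean diameter at most $D>0$. The norm satisfies $\|A_iv\|\le|v|_\infty$ for all $i$ and $v$, and $g$ is $R$-Lipschitz for this norm, with $R>0$.

The condition on $A_i$ can always be met by scaling the norm. It is equivalent to $|A_i^\top y|_1\le\|y\|_*$. In Example 1 we may use the maximum norm. In Example 2 we may use any norm whose unit ball contains the columns.

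### 2.3 On duality

Define the concave functions

$$
f_i(p):=\min_{x_i\in X_i}\{\psi_i(x_i)+\langle p,x_i\rangle\},\qquad f(y):=\sum_if_i(A_i^\top y).
$$

A minimiser is a *best response* to $p$. Every best response is a supergradient of $f_i$, so it is unique and equals $\nabla f_i(p)$ for almost every $p$. The conjugate $g^*$ has its domain in $\{\|y\|_*\le R\}$. Weak duality gives $P_*:=\sup(f-g^*)\le\min P$. Hence

$$
\operatorname{gap}(x,y):=P(x)-f(y)+g^*(y)\ \ge\ P(x)-\min P .
$$

### 2.4 Random Sampling

The active sets $\iota_k\subseteq\{1,\dots,d\}$ are independent and identically distributed.

**Assumption 2.** There are $\pi\in(0,\frac12]$ and $\pi'\le\pi^2$ with $\mathbb P(i\in\iota_k)=\pi$ and $\mathbb P(i,j\in\iota_k)=\pi'$ for all $i\ne j$.

We write $\tau:=\pi d$. The assumption covers single block activation, uniformly chosen sets of fixed size, and independent activation.

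## 3 Block coordinate pricing algorithm

Fix a noise level $s>0$. For a base price $y\in\mathbb R^q$ and a tilt $w\in\mathbb R^{m_i}$ with $|w|_1\le1$, the *quote* is the random vector

$$
Q_i(y,w):=A_i^\top y+s(\gamma+\lambda).
$$

Here $\gamma$ is standard Gaussian, and $\lambda$ is independent of $\gamma$ with density

$$
2^{-m_i}e^{-|z|_1}\big(1+\langle w,\operatorname{sign}z\rangle\big).\tag{1}
$$

To sample $\lambda$, draw independent standard Laplace variables. Select coordinate $j$ with probability $|w_j|$, and no coordinate with the remaining probability. Give the selected coordinate the sign of $w_j$. The quote has mean $A_i^\top y+sw$, and its law is affine in $w$.

We use the parameters

$$
\kappa:=\tfrac18\min\{1,\sqrt{q/\tau}\},\qquad 0<s\le s_{\max}:=\frac{qR}{\kappa\sqrt m\,d},\qquad h:=\kappa\pi s.\tag{2}
$$

> **Algorithm 1 (Anonymous block coordinate pricing).**
> Choose any $x^0\in\prod_iX_i$ and $y^0\in\operatorname{dom}g^*$. For $k=0,1,2,\dots$:
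>
> 1. By a fixed measurable rule, choose
> $$y^{k+1}\in\arg\max\{\langle Ax^k,y\rangle-g^*(y):\ \|y-y^k\|_*\le h\},$$
> and set $\Delta^k=y^{k+1}-y^k$.
> 2. Draw $\iota_k$.
> 3. Each $i\in\iota_k$ receives an independent quote $Q_i\big(y^k,A_i^\top\Delta^k/(\pi s)\big)$ and takes its best response as $x_i^{k+1}$. The other blocks do not move.

The tilts are admissible, since their $\ell_1$ norm is at most $\kappa$.

### 3.1 Relation to primal-dual methods

With a uniform sampling and constant step $\sigma$, Algorithm 2 of [1] updates its price by

$$
\tilde y^{k+1}=\tilde y^k+\tfrac{\sigma}{\pi}A(x^{k+1}-x^k)+\sigma(Ax^{k+1}-b).
$$

Put $y^k=\tilde y^k-\sigma(1+1/\pi)(Ax^k-b)$. Then $\Delta^k=\sigma(Ax^k-b)$ and $\tilde y^k=y^{k+1}+\Delta^k/\pi$. Our quotes have mean $A_i^\top(y^k+\Delta^k/\pi)$, which is the same extrapolation up to a shift of one step. We bound the length of $\Delta^k$, realise the extrapolation through (1), and drop the proximal term.

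**Remark 1.** A proximal term can trap non-convex blocks. Let $X_i=\{0,1\}$ with the constraint $\sum_ix_i=d/2$. Give half of the blocks cost $\theta x_i$, where $\theta>0$, and the others cost zero. Start with the expensive half on. The residual and the initial price of [1] vanish. If the proximal weight exceeds $2\theta$, nothing ever moves, and the error is $\theta d/2$.

**Remark 2.** Suppose the columns of $A$ are coordinate vectors and $g=R_0|\cdot-b|_1$. Take $\|\cdot\|=|\cdot|_1/m$ and $R=mR_0$. Step 1 then moves each price by $h/m$ in the direction of its own excess demand, and clips it to $[-R_0,R_0]$. The coordinator needs only the signs of $Ax^k-b$.

## 4 Convergence Analysis

Assumptions 1 and 2 hold throughout Sections 4.1 and 4.2. We write $\mathbb E_k$ for expectation given the history before $\iota_k$ is drawn. This history determines $y^{k+1}$.

### 4.1 Lyapunov function and key estimates

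Let $\nu_i(y)$ be the law of the best response to $Q_i(y,0)$. With untilted noise, define

$$
\varphi_i(p):=\mathbb Ef_i(p+s(\gamma+\lambda)),\qquad\varphi(y):=\sum_i\varphi_i(A_i^\top y).
$$

Jensen's inequality gives $\varphi_i\le f_i$. The mean of $\nu_i(y)$ is $\bar x_i(y):=\nabla\varphi_i(A_i^\top y)$. Put

$$
H_i(y):=-\nabla^2\varphi_i(A_i^\top y),\qquad H(y):=-\nabla^2\varphi(y)=\sum_iA_iH_i(y)A_i^\top .
$$

**Lemma 1.** *For all $i,y,y'$ and $|w|_1\le1$, the following hold.*

- *(i) $0\preceq H_i(y)\preceq\frac{D}{2s}I$.*
- *(ii) The response to $Q_i(y,w)$ has law at most $2\nu_i(y)$ and mean $\bar x_i(y)-sH_i(y)w$.*
- *(iii) With $\varrho=\exp(\|y'-y\|_*/s)$, we have $\nu_i(y')\le\varrho\,\nu_i(y)$ and $H_i(y')\preceq\varrho H_i(y)$.*
- *(iv) $\operatorname{Cov}\nu_i(y)\preceq3sD\,H_i(y)$.*

*Proof.* For $t>0$ let $F^t(p)=\mathbb Ef_i(p+\sqrt t\gamma)$ and $H^t=-\nabla^2F^t\succeq0$. For a unit vector $u$, Gaussian integration by parts gives

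$$
u^\top H^t(p)u=-t^{-1/2}\,\mathbb E\big[\langle u,\gamma\rangle\langle u,\nabla f_i(p+\sqrt t\gamma)\rangle\big].
$$

The second factor lies in an interval of length $D$. Subtracting its midpoint yields

$$
H^t\preceq\frac{D}{2\sqrt t}I,\qquad\text{hence}\qquad(H^t)^2\preceq\frac{D}{2\sqrt t}H^t.\tag{3}
$$

Since $H_i(y)=\mathbb EH^{s^2}(A_i^\top y+s\lambda)$, part (i) follows.

The last factor in (1) is at most 2. The tilt adds to the Laplace density minus its derivative in direction $w$. Integrating $\nabla F^{s^2}(A_i^\top y+sz)$ by parts therefore proves (ii).

Shifting the Laplace density by $A_i^\top(y'-y)/s$ changes it by a factor of at most $\varrho$. This proves (iii).

For (iv), first fix $\lambda$ and let $p=A_i^\top y+s\lambda$. Let $\beta_t$ be a standard Brownian motion. On $[0,s^2)$, the process $\nabla F^{s^2-t}(p+\beta_t)$ is a bounded martingale converging to $\nabla f_i(p+\beta_{s^2})$. The Itô isometry and (3) give

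$$
\operatorname{Cov}\nabla f_i(p+s\gamma)=\int_0^{s^2}\mathbb E\big[H^{s^2-t}(p+\beta_t)^2\big]dt\preceq\int_0^{s^2}\frac{D\,dt}{2\sqrt{s^2-t}}\;H^{s^2}(p)=sD\,H^{s^2}(p).
$$

Here we used $\mathbb EH^{s^2-t}(p+\beta_t)=H^{s^2}(p)$. The conditional mean given $\lambda$ is $\nabla F^{s^2}(p)$. By the Poincaré inequality (Fact A.1) and (3), its covariance is at most

$$
4s^2\,\mathbb E\big[H^{s^2}(p)^2\big]\preceq2sD\,H_i(y).
$$

The law of total covariance completes the proof. ∎

Set $\omega:=qsD$. Lemma 1(i) and $\kappa^2\tau\le q$ imply, for every $y$,

$$
|w|^2_{H(y)}\le\frac{dD}{2s}\|w\|_*^2,\qquad|\Delta^k|^2_{H(y)}\le\pi\omega.\tag{4}
$$

We write $H_k=H(y^k)$ and track the deviation of the aggregate from its smoothed value,

$$
e^k:=Ax^k-\nabla\varphi(y^k).
$$

The next lemma shows that the tilt cancels, to first order, the effect of price changes on $e^k$.

**Lemma 2.** *We have $\mathbb E_ke^{k+1}=(1-\pi)e^k+\vartheta^k$, where $|\langle\vartheta^k,w\rangle|\le\pi\sqrt\omega\,|w|_{H_k}$ for all $w$.*

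*Proof.* Lemma 1(ii) gives

$$
\mathbb E_kAx^{k+1}=(1-\pi)Ax^k+\pi\nabla\varphi(y^k)-H_k\Delta^k.
$$

Also $\nabla\varphi(y^{k+1})=\nabla\varphi(y^k)-\bar H\Delta^k$, where $\bar H$ is the mean of $H$ over the segment $[y^k,y^{k+1}]$. Thus $\vartheta^k=(\bar H-H_k)\Delta^k$. By Lemma 1(iii),

$$
\pm(\bar H-H_k)\preceq(e^{\kappa\pi}-1)H_k\preceq\pi H_k.
$$

Hence $|\langle\vartheta^k,w\rangle|\le\pi|\Delta^k|_{H_k}|w|_{H_k}$, and (4) applies. ∎

The vector $e^k$ can have length of order $\sqrt d\,D$. It is nevertheless small in the inverse Hessian metric. By Fact A.2, choose $J\succ0$ with $\|w\|_*^2\le|w|_J^2\le q\|w\|_*^2$. Define

$$
M_k:=H_k+\frac DsJ,\qquad\mathcal E_k:=|e^k|^2_{M_k^{-1}},\qquad S_k:=\sum_i\int|A_i(x_i^k-x)|^2_{M_k^{-1}}\,\nu_i(y^k)(dx),
$$

and $Z_k:=\mathcal E_k+12S_k$. We also need the total regret of the blocks, measured against the smoothed values:

$$
L_k:=\sum_i\big[\psi_i(x_i^k)+\langle A_i^\top y^k,x_i^k\rangle-\varphi_i(A_i^\top y^k)\big].
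$$

Each summand is non-negative.

**Lemma 3.** *We have*

$$
\mathbb E_kZ_{k+1}\le(1-\tfrac\pi4)Z_k+170\pi\omega,\qquad\mathbb E_kL_{k+1}\le(1-\pi)L_k+4\pi\sqrt m\,dsD.
$$

*Proof.* By Lemma 1(iii), replacing $y^k$ by $y^{k+1}$ increases $M_k^{-1}$ and $\nu_i(y^k)$ by a factor of at most $e^{\pi/8}$ each.

Keep both at $y^k$ for the moment. By Lemma 1(ii), the expected contribution of an active block to $S$ is at most $4\operatorname{tr}\big(M_k^{-1}A_i\operatorname{Cov}\nu_i(y^k)A_i^\top\big)$. By Lemma 1(iv), these terms sum to at most $12sD\operatorname{tr}(M_k^{-1}H_k)\le12\omega$. Therefore

$$
\mathbb E_kS_{k+1}\le e^{\pi/4}\big[(1-\pi)S_k+12\pi\omega\big]\le(1-\tfrac\pi2)S_k+14\pi\omega.\tag{5}
$$

Let $z_i$ be the change in $A_ix_i$ that occurs if $i$ is active. Given the history, the $z_i$ are independent of each other and of $\iota_k$. In the norm $|\cdot|_{M_k^{-1}}$, the conditional variance of $\sum_{i\in\iota_k}z_i$ equals

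$$
\pi\sum_i\mathbb E_k|z_i|^2-\pi'\sum_i|\mathbb E_kz_i|^2+(\pi'-\pi^2)\Big|\sum_i\mathbb E_kz_i\Big|^2,
$$

which is at most $2\pi S_k$. In the same norm, Lemma 2 and convexity give $|\mathbb E_ke^{k+1}|^2\le(1-\pi)\mathcal E_k+\pi\omega$. Allowing for the change of metric,

$$
\mathbb E_k\mathcal E_{k+1}\le(1-\tfrac\pi2)\mathcal E_k+3\pi S_k+2\pi\omega.
$$

Adding 12 times (5) proves the first claim.

Now let $x$ be the response to an untilted quote $p+s\xi$, where $\xi=\gamma+\lambda$. Then $\psi_i(x)+\langle p,x\rangle=f_i(p+s\xi)-s\langle\xi,x\rangle$. Since $\xi$ is centred and $\mathbb E|\xi|^2\le3m$,

$$
\mathbb E\big[\psi_i(x)+\langle p,x\rangle-\varphi_i(p)\big]=-s\,\mathbb E\langle\xi,x\rangle\le\sqrt{3m}\,sD.\tag{6}
$$

A tilt at most doubles this expectation. Each summand of $L_k$ is $D$-Lipschitz in $A_i^\top y$, so the price step adds at most $dDh=\pi\kappa dsD$. The second claim follows. ∎

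We next estimate the progress of the price. Define

$$
a(y):=P_*-\varphi(y)+g^*(y)\ge0,\qquad\Gamma_k:=P(x^k)-\varphi(y^k)+g^*(y^k).
$$

Then $\Gamma_k$ bounds each of $\operatorname{gap}(x^k,y^k)$, $a(y^k)$ and $L_k$. Consider the concave model

$$
\mu_k(y):=\langle Ax^k,y-y^k\rangle-g^*(y)+g^*(y^k),
$$

and let $G_k:=\mu_k(y^{k+1})$ be the gain in Step 1. Since $\mu_k(y^k)=0$, concavity gives

$$
\mu_k(y)\le G_k\max\{1,\|y-y^k\|_*/h\}.\tag{7}
$$

Moreover, $\sup\mu_k=\Gamma_k-L_k$. Put $\eta:=h/(8R)$, and note that (2) implies $\eta\le\pi/8$. As $\operatorname{dom}g^*$ has diameter at most $2R$, (7) yields

$$
G_k\ge4\eta(\Gamma_k-L_k).\tag{8}
$$

The gain differs from the true dual increase by about $\langle e^k,\Delta^k\rangle$. We control this term with an auxiliary average of the prices. Let

$$
\bar y^0=y^0,\qquad\delta^k=y^k-\bar y^k,\qquad\bar y^{k+1}=\bar y^k+\pi\delta^k.
$$

Then $\delta^{k+1}=(1-\pi)\delta^k+\Delta^k$, so $\|\delta^k\|_*\le h/\pi=\kappa s$. Set

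$$
B_k:=\frac{\langle e^k,\delta^k\rangle}{1-\pi},\qquad U_k:=a(y^k)+\tfrac12a(\bar y^k)-B_k.
$$

**Lemma 4.** *We have $\mathbb E_kU_{k+1}\le U_k-\frac12G_k+21\pi\mathcal E_k+25\pi\omega$.*

*Proof.* We omit the index $k$ on $e,\delta,\Delta,H$ and $M$. Taylor's formula and (4) give

$$
a(y^{k+1})-a(y^k)\le-G_k+\langle e,\Delta\rangle+\tfrac12\pi\omega.\tag{9}
$$

Convexity of $a$ gives

$$
a(\bar y^{k+1})-a(\bar y^k)\le\pi\big[a(y^k)-a(\bar y^k)\big].\tag{10}
$$

On the segment $[\bar y^k,y^k]$ we have $H(\cdot)\succeq e^{-1/8}H\succeq\frac45H$. Hence

$$
a(y^k)-a(\bar y^k)\le\mu_k(\bar y^k)+\langle e,\delta\rangle-\tfrac25|\delta|_H^2.
$$

By (7), $\mu_k(\bar y^k)\le G_k/\pi$. Thus (10) implies

$$
a(\bar y^{k+1})-a(\bar y^k)\le G_k+\pi\langle e,\delta\rangle-\tfrac{2\pi}5|\delta|_H^2.\tag{11}
$$

Since $\delta^{k+1}$ is determined by the history, Lemma 2 gives

$$
\mathbb E_kB_{k+1}-B_k=\langle e,\Delta\rangle-\pi\frac{2-\pi}{1-\pi}\langle e,\delta\rangle+\frac{\langle\vartheta^k,\delta^{k+1}\rangle}{1-\pi}.\tag{12}
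$$

The last term has absolute value at most $2\pi\sqrt\omega\,|\delta|_H+2\pi\omega$.

Add (9) to half of (11), and subtract (12). The terms $\langle e,\Delta\rangle$ cancel. Use $(2-\pi)/(1-\pi)\le3$, $|\langle e,\delta\rangle|\le\sqrt{\mathcal E_k}\,|\delta|_M$ and $|\delta|_M^2\le|\delta|_H^2+\omega$ to obtain

$$
\mathbb E_kU_{k+1}-U_k\le-\tfrac12G_k+\pi\Big[\big(\tfrac72\sqrt{\mathcal E_k}+2\sqrt\omega\big)|\delta|_M-\tfrac15|\delta|_M^2\Big]+3\pi\omega.
$$

The bracket is at most $\frac54\big(\frac72\sqrt{\mathcal E_k}+2\sqrt\omega\big)^2\le21(\mathcal E_k+\omega)$. ∎

Our target accuracy and Lyapunov function are

$$
\varepsilon:=RD\,(q+\sqrt{q\tau}),\qquad V_k:=U_k+\frac\eta\pi\big(a(\bar y^k)+3L_k\big)+128Z_k+dsD.
$$

We abbreviate $\operatorname{gap}_k:=\operatorname{gap}(x^k,y^k)$.

**Lemma 5.** *We have $V_k\ge0$, $V_0\le2\operatorname{gap}_0+Cd\varepsilon$, and*

$$
\mathbb E_kV_{k+1}\le(1-\tfrac\eta2)V_k-\tfrac\eta2\Gamma_k+C\eta\varepsilon.\tag{13}
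$$

*Proof.* The parameters (2) satisfy $\sqrt m\,dsD\le8\varepsilon$ and $\pi\omega\le64\eta\varepsilon$. By (4) and $q\le d$,

$$
|B_k|\le\mathcal E_k+|\delta^k|^2_{M_k}\le Z_k+dsD.
$$

Consequently

$$
0\le V_k\le\Gamma_k+a(\bar y^k)+L_k+129Z_k+2dsD.\tag{14}
$$

Combine Lemmas 3 and 4 with (8), (10) and $a(y^k)\le\Gamma_k$. This gives

$$
\mathbb E_kV_{k+1}-V_k\le-\eta\big(\Gamma_k+a(\bar y^k)+L_k\big)-11\pi Z_k+C\eta\varepsilon.
$$

As $11\pi\ge88\eta$, inequality (13) follows from (14).

For the initial value, note that $|z|^2_{M_0^{-1}}\le(s/D)\|z\|^2$, so $Z_0\le13d^2sD$. Also $B_0=0$, and hence $V_0\le2\Gamma_0+Cd^2sD$. Finally, (6) gives $f-\varphi\le\sqrt{3m}\,dsD$, so $\Gamma_0\le\operatorname{gap}_0+C\varepsilon$. ∎

### 4.2 The general case

**Theorem 6.** *Let Assumptions 1 and 2 hold, and run Algorithm 1 with the parameters (2). Put*

$$
\varepsilon=RD(q+\sqrt{q\tau}),\qquad\eta=\frac{h}{8R},\qquad k_0=\frac2\eta\log\Big(d+\frac{\operatorname{gap}_0}{\varepsilon}\Big).
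$$

*There is an absolute constant $C$ such that the following hold.*

- *(i) For all integers $K\ge k_0$ and $n\ge1/\eta$, we have $\frac1n\sum_{k=K}^{K+n-1}\mathbb E\operatorname{gap}_k\le C\varepsilon$.*
- *(ii) Almost surely, $\limsup_{n\to\infty}\frac1n\sum_{k<n}\operatorname{gap}_k\le C\varepsilon$.*
- *(iii) Suppose the rounds occur at the jumps of an independent Poisson process $N(t)$ of rate one. Then $\mathbb E\operatorname{gap}_{N(t)}\le C\varepsilon$ for every $t\ge\max\{\eta^{-2},2k_0\}$.*

*Proof.* Let $v_k=\mathbb EV_k$. Lemma 5 gives

$$
0\le v_k\le e^{-\eta k/2}V_0+C\varepsilon,\qquad\mathbb E\Gamma_k\le\tfrac2\eta(v_k-v_{k+1})+C\varepsilon.\tag{15}
$$

(i) For $K\ge k_0$ we have $v_K\le C\varepsilon$. Sum the second inequality in (15).

(ii) The differences $V_{k+1}-\mathbb E_kV_{k+1}$ involve only $B_{k+1}$, $Z_{k+1}$ and $L_{k+1}$, which are uniformly bounded. Their averages therefore tend to zero almost surely. Sum (13), use $V_k\ge0$, and divide by $n$.

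(iii) Write $N=N(t)$. Poisson probabilities satisfy $\mathbb P(N=k-1)=\frac kt\mathbb P(N=k)$. Hence

$$
\mathbb E[v_N-v_{N+1}]=\mathbb E\big[(1-N/t)v_N\big]\le t^{-1/2}\big(\mathbb Ev_N^2\big)^{1/2}.
$$

Since $\mathbb Ee^{-\eta N}\le e^{-\eta t/2}$, the right side is at most $t^{-1/2}(e^{-\eta t/4}V_0+C\varepsilon)\le C\eta\varepsilon$. Insert this into (15). ∎

The averages in (i) and (ii) are averages of errors. Every $x^k$ is an actual decision in $\prod_iX_i$. Under single block activation, (iii) is the usual asynchronous model in which each block has its own Poisson clock.

For $s=s_{\max}$ we have $1/\eta=8\sqrt m\,d/(\pi q)$. Up to the logarithm in $k_0$, each block is then activated $O(\sqrt m\,d/q)$ times on average before (i) applies. A smaller $s$ takes longer. By Lemma 3, it makes the long-run regret of the blocks as small as desired, while the bound $C\varepsilon$ is unchanged.

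We now return to the possibly inconsistent constraint $Ax=b$. Let $\mathcal K$ be the closed convex hull of the pairs $(Ax,\Psi(x))$. Define the least violation of the relaxation and its cost at that violation:

$$
\rho^*:=\min_{(z,t)\in\mathcal K}\|z-b\|,\qquad\Psi^*:=\min\{t:(z,t)\in\mathcal K,\ \|z-b\|=\rho^*\}.
$$

**Corollary 7.** *Let $g=R\|\cdot-b\|$ and $\tau\le q$. Suppose that one of the following holds:*

- *(a) $\Psi(x)\ge\Psi^*-\frac R2(\|Ax-b\|-\rho^*)$ for all $x$;*
- *(b) $R\ge(\sup\Psi-\min\Psi)/(qD)$.*

*Then, in each of the three senses of Theorem 6,*

$$
\|Ax^k-b\|-\rho^*\le CqD,\qquad\big(\Psi(x^k)-\Psi^*\big)_+\le CqRD.
$$

*Proof.* For $\|y\|_*\le R$ and $(z,t)\in\mathcal K$ we have $f(y)-g^*(y)\le t+R\|z-b\|$. Thus

$$
\operatorname{gap}_k\ge\big(\Psi(x^k)-\Psi^*\big)+R\big(\|Ax^k-b\|-\rho^*\big).
$$

The second bracket is non-negative, which gives the cost bound. That bracket is at most $2\operatorname{gap}_k/R$ under (a), and at most $\operatorname{gap}_k/R+qD$ under (b). ∎

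Condition (a) holds if the relaxation is consistent and has a multiplier of dual norm at most $R/2$. Condition (b) can always be arranged, but may make the cost bound uninformative.

### 4.3 A matching lower bound

Take $q$ groups of $n=d/q$ identical blocks, with $n$ odd. In group $j$, let $X_i=\{0,D\}$ and $\psi_i=0$, and let $A_i$ be the $j$-th coordinate vector. All blocks break ties in the same way. Let $g=R|\cdot-b|_1$ with $b_j=nD/2$. Assumption 1 holds with $m=1$ and the $\ell_1$ norm. Since $P_*=0$, the duality gap is at least $R|Ax-b|_1$.

We allow a wide class of anonymous schemes. The coordinator may use the whole history and the number of active blocks in each group. We require only that, given this information, the lists of prices sent to the groups are independent of which blocks are active.

**Theorem 8.** *Let the blocks be activated independently with probability $\pi\le\frac12$. For every such scheme and every $k$,*

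$$
\mathbb E|Ax^k-b|_1+\mathbb E|Ax^{k+1}-b|_1\ge C^{-1}D\,(q+\sqrt{q\tau}).
$$

*Proof.* It suffices to show that each group contributes at least $C^{-1}D(1+\sqrt{\pi n})$. By parity, its imbalance is always at least $D/2$. We may therefore assume $\pi n\ge43$.

Condition on the history, and let $N$ blocks of the group be on. If $|N-n/2|>n/4$, the present imbalance exceeds $Dn/4$, which suffices. Assume otherwise.

By Chebyshev's inequality, the number $t$ of active blocks in the group lies in $[\pi n/2,3n/4]$ with probability at least $\frac12$. On this event, condition also on the active counts and the price lists. They determine how many active blocks will be on after the round. The new total is thus a constant minus $Y$, where $Y$ counts the active blocks that were on before.

The variable $Y$ is hypergeometric, with variance

$$
\sigma^2=t\,\frac Nn\Big(1-\frac Nn\Big)\frac{n-t}{n-1}\ge\frac{3\pi n}{128}\ge1.
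$$

By Fact A.4, its fourth central moment is at most $3\sigma^4+\sigma^2\le4\sigma^4$. Hölder's inequality gives $\mathbb E|Y-\mathbb EY|\ge\sigma/2$. Hence $\mathbb E|Y-z|\ge\sigma/4$ for every constant $z$. ∎

### 4.4 The case of many constraints

When $q$ is large, one wants a bound on each constraint separately. In this section we use single block activation, so $\pi=1/d$ with $d\ge2$. We replace the normalisation of $A_i$ by the condition that its spectral norm is at most one. Any $q$ and any $s>0$ are allowed. Lemma 1(i), (ii), (iv) and inequality (6) remain valid.

Fix a base price $y$ and a target $v\in\partial g^*(y)$ with

$$
|\nabla\varphi(y)-v|\le D.\tag{16}
$$

Appendix B computes such a pair from aggregate responses to anonymous quotes. If $g=R\|\cdot-b\|$ and $\|y\|_*<R$, then $v=b$.

> **Algorithm 2 (Pricing around a fixed base).**
> Let the $x_i^0$ be responses to independent quotes $Q_i(y,0)$. For $k=0,1,2,\dots$:
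>
> 1. Set $r^k=Ax^k-v-(1-\pi)^k(Ax^0-v)$.
> 2. Draw a block $i$. Set $w=A_i^\top r^k/\Theta$ if this vector has $\ell_1$ norm at most one, and $w=0$ otherwise.
> 3. Block $i$ moves to its best response to $Q_i(y,w)$.

**Theorem 9.** *Assume (16). Fix a horizon $n\ge1$ and $\alpha\in(0,1)$, and put*

$$
\ell=\log\frac{3n(q+md)}{\alpha},\qquad\Theta=196\,m^2D\ell.
$$

*With probability at least $1-\alpha$,*

$$
|Ax^k-v|_\infty\le184\,mD\ell\qquad\text{for all }k\text{ with }d\log(d+1)\le k\le n.
$$

*Moreover, at every $k$ the regret $\Psi(x^k)+\langle y,Ax^k\rangle-f(y)$ has expectation at most $4\sqrt m\,dsD$.*

*Proof.* The regret bound follows from (6) and Lemma 1(ii).

*Linear dynamics.* Let $K=sH(y)$ and $T=(1-\pi)I-\pi K/\Theta$. Lemma 1(i) gives $0\preceq T\preceq(1-\pi)I$. Put $\zeta^{k+1}=r^{k+1}-\mathbb E_kr^{k+1}$, so that $|\zeta^{k+1}|\le2D$. We have $r^0=0$. Whenever $\max_i|A_i^\top r^k|_1\le\Theta$, Lemma 1(ii) gives

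$$
r^{k+1}=Tr^k+\pi(\nabla\varphi(y)-v)+\zeta^{k+1}.\tag{17}
$$

Fix $N\le n$ and a vector $u$ with $|u|\le1$. Let $u_k=T^{N-k}u$ and $\mathcal M=\sum_{k=1}^N\langle u_k,\zeta^k\rangle$. Since $\pi K/\Theta\preceq I-T^2$, telescoping gives

$$
\pi\sum_{k=1}^N|u_k|_K^2\le\Theta.\tag{18}
$$

Write $z_i^k=A_i(x_i^k-\bar x_i(y))$, and let $z^+$ denote the new value of this vector for the active block. Whatever tilt is used, Lemma 1(ii) and (iv) give $\mathbb E_k[z^+(z^+)^\top]\preceq6\pi DK$. The conditional variances of the terms of $\mathcal M$ therefore sum to at most $12D\Theta+2Y$, where

$$
Y:=\pi\sum_{k=0}^{N-1}\sum_i\langle u_{k+1},z_i^k\rangle^2.
$$

*A tail bound for $Y$.* Define $W_N=0$ and $W_k=\pi u_{k+1}u_{k+1}^\top+(1-\frac\pi2)W_{k+1}$. Then $0\preceq W_k\preceq2I$, and (18) gives

$$
\operatorname{tr}(KW_0)\le\Theta,\qquad\pi\sum_{k=0}^N\operatorname{tr}(KW_k)\le2\Theta.
$$

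Let

$$
Y_k=\pi\sum_{j<k}\sum_i\langle u_{j+1},z_i^j\rangle^2+\sum_i|z_i^k|^2_{W_k},
$$

so that $Y_N=Y$. With $c_i=|z_i^k|^2_{W_{k+1}}$ and active block $i_k$,

$$
Y_{k+1}-Y_k=\frac\pi2\sum_ic_i+|z^+|^2_{W_{k+1}}-c_{i_k}.
$$

Set $\theta=1/(2D^2)$. For $t,t'\in[0,1]$ we have $e^{t-t'}\le1+2t-t'/2$. Apply this with $t=\theta|z^+|^2_{W_{k+1}}$ and $t'=\theta c_{i_k}$. Since $\mathbb E_kc_{i_k}=\pi\sum_ic_i$, we obtain

$$
\mathbb E_ke^{\theta(Y_{k+1}-Y_k)}\le\exp\big(12\theta\pi D\operatorname{tr}(KW_{k+1})\big).
$$

Independence of the initial responses and Lemma 1(iv) give $\mathbb Ee^{\theta Y_0}\le\exp(6\theta D\operatorname{tr}(KW_0))$. Hence $\mathbb Ee^{\theta Y}\le e^{30\theta D\Theta}$, and

$$
\mathbb P(Y>32D\Theta)\le e^{-\Theta/D}\le e^{-\ell}.
$$

*Conclusion.* Freedman's inequality (Fact A.3), with variance bound $76D\Theta$, now gives

$$
\mathbb P(|\mathcal M|>182\,mD\ell)\le3e^{-\ell}.
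$$

Take a union bound over $N\le n$, and over $u$ among the coordinate vectors and the columns of $A$. The resulting good event has probability at least $1-\alpha$.

On this event, suppose (17) holds for all $k<N$. By (16) and $T\preceq(1-\pi)I$, its deterministic term contributes at most $D$ to $|r^N|$. Thus $|\langle u,r^N\rangle|\le183\,mD\ell$ for all the chosen $u$. In particular $|A_i^\top r^N|_1\le\Theta$ for every $i$, so (17) holds for $k=N$. By induction, $|r^k|_\infty\le183\,mD\ell$ for all $k\le n$.

Finally, $(1-\pi)^k|Ax^0-v|\le e^{-k/d}(d+1)D\le D$ in the stated range. ∎

For scalar blocks this is the order of the online balancing bound in [15]. Here it is obtained without knowing the blocks' options or assigning their decisions.

## 5 Application to power systems

### 5.1 Load aggregators

Consider a network with $N$ buses, operated over $T$ periods. There are $q=2NT$ balance equations for active and reactive power. Each of $d\ge q$ aggregators runs a feeder attached to one bus through a regulated head voltage.

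Inside a feeder we keep the exact branch flow equations, including the quadratic equality that [1] relaxes to a cone constraint. We also allow tap changers, on/off loads and minimum running times. All we need is a nonempty compact feasible set and a continuous cost.

Let $x_i\in\mathbb R^{2T}$ be the feeder's exchange with its bus. Let $X_i$ be the set of attainable exchanges, and let $\psi_i(x_i)$ be the least cost of attaining $x_i$. By compactness, $\psi_i$ is bounded and lower semi-continuous. The matrix $A_i$ places $x_i$ in the rows of that bus.

### 5.2 The system operator

The operator has a nonempty compact convex set $X_0$ of upstream network states and a continuous convex cost $\psi_0$. An example is the cone relaxation used in [1], with bounded variables. Unbalanced power is charged at the rate $R_0$, so

$$
g(z)=\min_{x_0\in X_0}\big\{\psi_0(x_0)+R_0|A_0x_0+z-b|_1\big\}.
$$

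Assumption 1 holds with $m=2T$, $\|\cdot\|=|\cdot|_1/(2T)$ and $R=2TR_0$. By the minimax theorem, Step 1 of Algorithm 1 is the dual of a convex program over $X_0$ with a piecewise linear imbalance penalty. It uses only the total exchange at each bus.

### 5.3 Guarantee for the price mechanism

Activate at most $q$ aggregators per round on average. In the three senses of Theorem 6, the total cost, including imbalance charges, then exceeds the global optimum by at most

$$
C\,NT^2R_0D,
$$

where $D$ bounds the flexibility of one feeder. Adding feeders does not increase this bound, and the instance need not be feasible. Each aggregator simply minimises its own cost plus its bill at the quoted price. Its schedule satisfies its exact AC and integrality constraints at every iteration.

## 6 Conclusion

Anonymous prices can coordinate arbitrary compact non-convex blocks to Shapley–Folkman accuracy. For blocks of bounded dimension, the best attainable order is $q+\sqrt{q\tau}$. This answers the question of [1] when the non-convexity lies in the local blocks.

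The results have limits. The coupling function remains convex, and each block must solve its own problem globally. We have not shown that the dependence on the block dimension or the number of activations is optimal. For Algorithm 1, we bound a single iterate at a random iteration or under Poisson clocks, but not at a prescribed iteration count. It also remains open whether the logarithmic bound of Theorem 9 can be reached without first computing a base price.

## Appendix A General Facts

**Fact A.1** (Poincaré inequality [19]). If $\lambda$ has independent coordinates with density $\frac12e^{-|z|}$, then $\operatorname{Var}F(\lambda)\le4\,\mathbb E|\nabla F(\lambda)|^2$ for every smooth Lipschitz function $F$.

**Fact A.2** (John's theorem [20]). For every norm $\|\cdot\|_*$ on $\mathbb R^q$ there is $J\succ0$ with $\|w\|_*^2\le w^\top Jw\le q\|w\|_*^2$ for all $w$.

**Fact A.3** (Freedman's inequality [21]). Let $\mathcal M$ be a finite sum of martingale differences bounded in absolute value by $c$, and let $W$ be the sum of their conditional variances. Then, for $t,\sigma>0$,

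$$
\mathbb P(|\mathcal M|\ge t,\ W\le\sigma^2)\le2\exp\Big(-\frac{t^2}{2(\sigma^2+ct/3)}\Big).
$$

**Fact A.4** ([22]). A hypergeometric variable has the law of a sum of independent Bernoulli variables.

## Appendix B Computing the base price

In the setting of Section 4.4, $\nabla\varphi$ is Lipschitz with constant $\Lambda=dD/(2s)$.

Hold a base price $y$ and issue untilted quotes for $\lceil d\log(d/\alpha')\rceil$ rounds. All blocks are refreshed, except with probability $\alpha'$. The aggregate is then an unbiased estimate of $\nabla\varphi(y)$ with mean square error at most $dD^2$. By Chebyshev's inequality, the mean $\hat z$ of $O(d/\alpha')$ such estimates is within $\chi:=D/9$ of $\nabla\varphi(y)$, except with probability $\alpha'$.

Starting from $y^0\in\operatorname{dom}g^*$, take the proximal gradient steps

$$
y^+=\arg\min_{y'}\Big\{g^*(y')-\langle\hat z,y'\rangle+\tfrac\Lambda2|y'-y|^2\Big\},\qquad v=\hat z-\Lambda(y^+-y)\in\partial g^*(y^+).
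$$

If $\Lambda|y^+-y|\le4\chi$, then $|\nabla\varphi(y^+)-v|\le9\chi$, so $(y^+,v)$ satisfies (16) and we stop. Otherwise

$$
a(y)-a(y^+)\ge\tfrac\Lambda2|y^+-y|^2-\chi|y^+-y|\ge\frac{4\chi^2}{\Lambda}.
$$

Since $a\ge0$, the procedure stops after at most $1+21\Lambda a(y^0)/D^2$ steps. By a union bound, it succeeds with probability $1-\alpha$ in a number of rounds polynomial in $d$, $a(y^0)/(sD)$ and $1/\alpha$.
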